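# Expressivity and Stability Cost of Sum-Form State Space Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

State space neural operators (SS-NOs) build a convolution kernel on the $d$-dimensional torus from one-dimensional components. Adding the components, instead of multiplying them, gives stability and discretization estimates whose kernel term is only linear in $d$. We ask what this sum form can compute. We determine the exact error with which $T$ layers of arbitrary width approximate a translation-equivariant operator. For $d\ge2$, every layer adds expressivity and no depth is universal. On a grid with $N^d$ points, the last useful depth equals the number of prime factors of $N^d$, whenever that number is at least five. We then give an exact formula for the least mean-square error at a prescribed stability constant. It covers every bounded Fourier multiplier with stationary Gaussian inputs, and allows arbitrary depth, width and positional encodings. The heat semigroup at small time $\kappa$ requires a stability constant of order $\kappa^{-(d-1)/2}$, whereas the product form needs only $1$. Both error formulas also apply to Fourier neural operators with a fixed mode cutoff.

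## 1 Introduction

Neural operators learn maps between function spaces by alternating integral operators with pointwise nonlinearities (Kovachki et al., 2023). Fourier neural operators (FNOs) use trigonometric polynomials as kernels (Li et al., 2021), while SS-NOs use damped oscillations in each coordinate (Koren and Lanthaler, 2025). Bendahi et al. (2026) give stability and discretization estimates for SS-NOs. Their main object is the *sum-form* kernel. With $K$ modes, it contributes a factor $Kd$ to their constants, against a factor exponential in $d$ for the product form. This comparison does not take accuracy into account. We ask: **which operators can a sum-form SS-NO approximate, with how many layers, and with what stability constant?**

We make three contributions.

- *Expressivity.* We compute the best uniform approximation error at every depth (Theorem 3.2). It is governed by a chain of subgroups of the frequency lattice.
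- *Depth and resolution.* We determine the depth at which expressivity stops growing on a grid (Theorem 4.1). The twentieth layer still helps on a $1024^2$ grid, while two layers exhaust the architecture on a $1021^2$ grid. In the continuum, the growth never stops.
- *Stability cost.* We compute the optimal trade-off between accuracy on Gaussian fields and the layerwise stability constant (Theorem 4.3). For short-time diffusion, the sum form needs a constant exponential in $d$, and the product form does not.

## 2 Related Work

**Universality of neural operators.** Lanthaler et al. (2023) show that a spatial average suffices for universality when the pointwise maps may depend on position. Koren and Lanthaler (2025) prove universality for convolutional architectures with a full field of view. Universality for all operators requires positional information, which is absent from the architecture of Bendahi et al. (2026). We identify what remains without this information, and how large the stability constant must be with it. Our optimal construction modulates the input before convolving, as in the averaging construction and in rotary encodings (Su et al., 2024).

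**Separation power and depth.** Reducing approximation to separation of inputs by the Stone–Weierstrass theorem is standard for graph networks (Chen et al., 2019; Azizian and Lelarge, 2021), and we use this method. Pacini et al. (2025) show that the separation power of finite-group equivariant networks stabilizes with depth. Colour refinement on graphs can take linearly many rounds (Kiefer and McKay, 2020). Here we find both the separation relation and its stabilization depth explicitly.

**Factorized kernels.** Sum-form convolution is closely related to row and column pooling (Hartford et al., 2018) and to strip pooling (Hou et al., 2020). It differs from the axial convolution of factorized FNOs (Tran et al., 2023); see Remark 3.1.

## 3 Preliminaries and Expressivity

We recall the architecture, identify the frequencies that its kernels use, and characterize the operators available at each depth.

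### 3.1 Definitions and Notation

**Notations.** Throughout, $d\ge2$. The domain $G$ is $\mathbb T^d$ or the grid $\mathbb T_N^d$, $N\ge2$, with its uniform probability measure. Grid convolution is therefore the Riemann sum used by Bendahi et al. (2026). The frequency group $\widehat G$ is $\mathbb Z^d$ or $(\mathbb Z/N\mathbb Z)^d$, with standard generators $\mathbf e_j$. We write
$$e_\xi(x)=e^{2\pi i\xi\cdot x},\qquad \widehat f(\xi)=\int_G f\,\overline{e_\xi},\qquad \tau_yf=f(\cdot+y).$$
The *spectrum* of $f$ is the support of $\widehat f$. Vectors carry the Euclidean norm and matrices the operator norm. The number of prime factors of $N$, counted with multiplicity, is $\Omega(N)$.

**Definition 3.1 (Neural Operator).** A network of depth $T$ is
$$\Psi=\mathcal Q\circ\mathcal L_{T-1}\circ\cdots\circ\mathcal L_0\circ\mathcal P,\qquad v_{t+1}=\mathcal L_tv_t=\sigma(W_tv_t+\mathcal K_t*v_t+b_t),$$
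where $v_0=\mathcal P(a)$. The maps $\mathcal P$ and $\mathcal Q$ are one-hidden-layer networks applied pointwise. All activations are fixed, Lipschitz and not affine. Widths are arbitrary and the output is scalar.

**Definition 3.2 (Sum-Form Kernel).** For $z\in[-\frac12,\frac12)^d$,
$$\mathcal K(z)=\operatorname{Re}\sum_{j=1}^d\sum_{\pm}\mathbf 1_{\{\pm z_j\ge0\}}\sum_{k=1}^Kc_{k,j}\,e^{-\rho_{k,j}|z_j|+i\omega_{k,j}z_j}\,C_\pm^{(k)}\big(B_\pm^{(k)}\big)^\top .$$
The parameters are real, $\rho_{k,j}\ge0$, and $K$ is arbitrary. This is the kernel of Bendahi et al. (2026, Definition 3.3), with the real part taken so that hidden states are real. The product form multiplies the $d$ directional components instead.

**Definition 3.3 (Spectral Support).** Let $X=-X\subset\widehat G$ contain $0$. An architecture has *spectral support* $X$ if, for each matrix size, the $L^1$-closure of its kernels consists of all real integrable kernels with spectrum in $X$.

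An FNO with cutoff $K$ has spectral support $\{-K,\dots,K\}^d$.

**Lemma 3.1 (Support of the Sum Form).** *The sum form has as spectral support the cross*
$$X_+=\mathbb Z\mathbf e_1\cup\dots\cup\mathbb Z\mathbf e_d .$$

**Remark 3.1.** We treat the sum form as a function on $G$, as Bendahi et al. (2026) do in their definition, kernel bounds and quadrature. The Fourier formula in their Lemma 4.2 omits the restriction to $X_+$. Without that restriction, it describes convolution along each axis with the other coordinates frozen. This axial operator has a singular kernel, and our results do not concern it.

### 3.2 Some Expressivity Results

Fix a spectral support $X$. Once a network detects a frequency in its input, it can use that frequency to move others into $X$. The next definition records this process.

**Definition 3.4 (Visible Frequencies).** For $a\in C(G,\mathbb R^{d_a})$, let
$$S(a)=\{\xi:\widehat{F\circ a}(\xi)\ne0\text{ for some continuous }F:\mathbb R^{d_a}\to\mathbb C\}.$$
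Starting from $\Gamma_0(a)=\emptyset$, define
$$\Lambda_t(a)=\text{the subgroup generated by }S(a)\cap\Gamma_t(a),\qquad \Gamma_{t+1}(a)=\Lambda_t(a)+X. \tag{1}$$
Write $a\sim_Ta'$ if $a(0)=a'(0)$ and $\widehat{F\circ a}=\widehat{F\circ a'}$ on $\Gamma_T(a)$ for every continuous $F$.

Both sequences in (1) are increasing, and each is constant after its first repetition. Proofs for this section are in Appendix A.

**Theorem 3.2 (Approximation Error at Depth $T$).** *Let $\mathcal X\subset C(G,\mathbb R^{d_a})$ be compact and translation invariant. Let $\mathcal G:\mathcal X\to C(G,\mathbb R)$ be continuous and commute with translations. Then*
$$\inf_\Psi\sup_{a\in\mathcal X}\|\Psi(a)-\mathcal G(a)\|_\infty=\frac12\sup_{\substack{a,a'\in\mathcal X\\ a\sim_Ta'}}|\mathcal G(a)(0)-\mathcal G(a')(0)|, \tag{2}$$
*where $\Psi$ ranges over the depth-$T$ networks of an architecture with spectral support $X$.*

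Let $\mathscr A_T$ be the space of operators for which (2) vanishes. We call depth $T$ *universal on $\mathcal X$* if every such $\mathcal G$ belongs to $\mathscr A_T$. When $X=\widehat G$, one layer is universal. The cross behaves differently.

**Corollary 3.3.** *Consider the sum form on $\mathbb T^d$.*

1. *If $\widehat a(\mathbf e_j)\ne0$ for all $j$ and all $a\in\mathcal X$, depth two is universal on $\mathcal X$.*
2. *If $\mathcal X$ contains $\cos(2\pi n(x_1+x_2))$ for $n=1,2$, no depth is universal. For the heat semigroup $e^{\kappa\Delta}$, $\kappa>0$, the error is at least $\frac12(e^{-8\pi^2\kappa}-e^{-32\pi^2\kappa})$.*

## 4 Depth and Stability

### 4.1 Depth on the Grid

Between the two cases of Corollary 3.3 lie inputs whose frequencies become visible slowly. On a grid, the longest possible delay depends on the factorization of $N$.

**Theorem 4.1 (Exact Length of the Depth Hierarchy).** *Consider the sum form on $\mathbb T_N^d$, and put $D=d\,\Omega(N)$. For every $\mathcal X$ as above,*
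$$\mathscr A_T=\mathscr A_D\qquad\text{for all }T\ge D.$$
*If $D\ge5$ and $\mathcal X$ contains all inputs $G\to\{0,1\}$, then*
$$\mathscr A_0\subsetneq\mathscr A_1\subsetneq\dots\subsetneq\mathscr A_D.$$

*Proof (Sketch).* A strict chain of subgroups in a group of order $N^d$ has at most $D$ steps. For the converse, we expand the grid coordinates in mixed radix and construct a binary input that reveals exactly one digit per layer. The complete proof is in Appendix B. ∎

**Corollary 4.2 (Infinite Hierarchy in the Continuum).** *Consider the sum form on $\mathbb T^d$, and let $D\ge5$ be a multiple of $d$. There is a compact translation-invariant set of smooth scalar inputs on which $\mathscr A_0\subsetneq\dots\subsetneq\mathscr A_D$ and depth $D$ is universal. On this set, $e^{\kappa\Delta}\notin\mathscr A_{D-1}$ for every $\kappa>0$.*

### 4.2 Accuracy under a Stability Constraint

Generic inputs avoid the preceding obstruction, and positional encodings remove it. We now describe a cost that persists in both cases.

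A *position-aware* network may use arbitrary measurable maps $\mathcal P(u,x)$ and $\mathcal Q(u,x)$ that are bounded at $u=0$ and Lipschitz in $u$, with uniform constants $L_{\mathcal P}$ and $L_{\mathcal Q}$. Its biases may be bounded measurable functions of $x$. This class includes Definition 3.1, with or without coordinates appended to the input.

Let $L_\sigma$ be the Lipschitz constant of $\sigma$, and let $\|\mathcal K\|_{2\to2}$ be the norm of convolution by $\mathcal K$ on $L^2$. Define the *stability constant*
$$\mathbf C(\Psi)=L_{\mathcal P}L_{\mathcal Q}\prod_{t=0}^{T-1}L_\sigma\big(\|W_t\|+\|\mathcal K_t\|_{2\to2}\big). \tag{3}$$
Bendahi et al. (2026) use the larger quantity $\|\mathcal K_t\|_{L^1}$ in this product. All our lower bounds therefore apply to their constant.

Let $a$ be a real, centred, stationary Gaussian field with
$$\lambda_\xi=\mathbb E|\widehat a(\xi)|^2>0,\qquad\sum_\xi\lambda_\xi<\infty.$$
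Let $\mathcal G_m$ be the Fourier multiplier with a bounded symbol satisfying $m(-\xi)=\overline{m(\xi)}$. For $R>0$, set
$$\operatorname{Err}(m,R)^2=\inf_{\mathbf C(\Psi)\le R}\mathbb E\|\Psi(a)-\mathcal G_ma\|_{L^2}^2 .$$
The infimum is over position-aware networks of every depth and width.

**Theorem 4.3 (Exact Accuracy–Stability Trade-off).** *For every architecture with spectral support $X$,*
$$\operatorname{Err}(m,R)^2=\inf_{c,w}\ \sum_{\xi\in\widehat G}\lambda_\xi\Big(|m(\xi)-c|-(w*\mathbf 1_X)(\xi)\Big)_+^2. \tag{4}$$
*Here $c\in\mathbb R$ and $w:\widehat G\to[0,\infty)$ satisfy $|c|+\|w\|_{\ell^1}\le R$, and $(w*\mathbf 1_X)(\xi)=\sum_{\zeta\in X}w(\xi-\zeta)$. Position-aware networks of depth one approach the infimum.*

In words, the network spends $|c|$ on a multiple of the identity. It must then cover the rest of the symbol with weighted translates of $X$, and pay their total weight. Neither depth nor nonlinearity reduces this cost. The proof is in Appendix C.

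**Remark 4.1.** The theorem concerns the layerwise bound (3), which can exceed the true Lipschitz constant of $\Psi$. For networks without positional information, we claim only the lower bound in (4).

## 5 Examples

We evaluate (4) for three PDE solution operators on $\mathbb T^d$. The proofs are in Appendix D.

**Corollary 5.1 (Transport).** *Let $\mathcal G_m=\tau_h$, where $h\in\mathbb T^d$ is nonzero, and let $\lambda_\xi\asymp(1+|\xi|)^{-2s-d}$ with $s>0$. Uniformly in $R\ge1$ and $K\ge1$,*
$$\operatorname{Err}(m,R)\asymp\begin{cases}R^{-s/(d-1)}&\text{for the sum form},\\ K^{-s}R^{-s/d}&\text{for FNOs with cutoff }K.\end{cases}$$

Thus an FNO can replace modes by channels only if its stability constant grows in proportion to the reduction in the number of modes.

**Corollary 5.2 (Diffusion and Elliptic Problems).** *For the sum form, let $R^*=\inf\{R:\operatorname{Err}(m,R)=0\}$.*

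1. *For $e^{\kappa\Delta}$,*
$$d^{-3/2}(4\pi\kappa)^{-(d-1)/2}\le R^*\le\big(1+(4\pi\kappa)^{-1/2}\big)^{d-1}.$$
2. *For $(I-\Delta)^{-1}$, $R^*$ is finite if and only if $d=2$.*

**Remark 5.1.** The sum-form estimates for transport and diffusion remain valid with $\|\mathcal K_t\|_{L^1}$ in (3). The product form approximates both operators arbitrarily well with constant $1$. By comparison, diffusion with $d=3$ and $\kappa=10^{-5}$ requires a sum-form constant above $1500$.

## 6 Conclusion

The spectral support of a convolutional architecture determines both its expressivity and its stability cost. Expressivity depends on the subgroups generated in (1), and stability depends on the covering problem (4). For sum-form SS-NOs, this gives an infinite depth hierarchy in the continuum and an arithmetic one on grids. It also shows that a kernel bound linear in the dimension need not give a small stability constant at a prescribed accuracy.

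## A Proofs of the Expressivity Results

We use two classical results.

- **Leshno et al. (1993).** If $\sigma$ is continuous and not a polynomial, linear combinations of the functions $\sigma(\ell\cdot u+\beta)$ approximate every continuous function uniformly on compact subsets of $\mathbb R^n$.
- **Machado's theorem** (see Ransford, 1984). Let $\mathcal X$ be compact, and let $\mathscr B\subset C(\mathcal X,\mathbb R)$ be a closed algebra containing the constants. Then $\operatorname{dist}(f,\mathscr B)=\frac12\sup|f(a)-f(a')|$, where the supremum is over pairs that $\mathscr B$ does not separate.

### A.1 Proof of Lemma 3.1

A function of $z_j$ alone has spectrum in $\mathbb Z\mathbf e_j$. Hence every sum-form kernel has spectrum in $X_+$.

Conversely, a single mode can equal any rank-one matrix times $\mathbf 1_{\{\pm z_j\ge0\}}\cos(\omega z_j)$, for one chosen sign and direction. Adding modes adds kernels. Cosines span a uniformly dense subspace of the continuous functions on each half-interval. The $L^1$-closure therefore contains every real matrix trigonometric polynomial with spectrum in $X_+$. These polynomials are dense among kernels with spectrum in $X_+$, by Fejér's theorem. ∎

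### A.2 The Algebra of Depth-$T$ Networks

Identify an equivariant operator with the functional $a\mapsto\mathcal G(a)(0)$. This preserves uniform norms because $\mathcal X$ is translation invariant. For $f\in C(\mathcal X)$, put
$$(\Pi_\xi f)(a)=\int_Gf(\tau_ya)\overline{e_\xi(y)}\,dy.$$
Let $\mathscr B_0$ be the closed real algebra generated by the constants and the coordinates of $a(0)$. Let $\mathscr B_{t+1}$ be the closed algebra generated by $\mathscr B_t$ and the real and imaginary parts of $\Pi_\xi f$, for $f\in\mathscr B_t$ and $\xi\in X$.

**Lemma A.1.** *$\mathscr A_T=\mathscr B_T$. In particular, if $\mathscr A_{t+1}=\mathscr A_t$, all later spaces coincide.*

*Proof.* Networks depend continuously on their kernels in $L^1$, uniformly on $\mathcal X$. We may thus take the kernels to be exactly the real trigonometric polynomials with spectrum in $X$. If $f(a)=v_t(0)$, then
$$(\mathcal K_t*v_t)(0)=\sum_{\xi\in X}\widehat{\mathcal K}_t(\xi)\,\Pi_\xi f(a).$$
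Closed unital algebras are stable under composition with continuous functions. Induction gives $\mathscr A_T\subset\mathscr B_T$.

For the converse, let $V_t$ consist of the readouts $a\mapsto\ell\cdot v_t(0)+\beta$ of all networks. It is a linear space, since networks can run in parallel. The theorem of Leshno et al., applied to $\mathcal P$, shows that $V_0$ is dense in $\mathscr B_0$.

Suppose that $V_t$ is dense in $\mathscr B_t$. Every element of $\mathscr B_{t+1}$ is then a uniform limit of polynomials in finitely many functionals $(\ell\cdot v_t+k*v_t)(0)+\beta$, where $k$ is a row kernel. We may take these functionals from one network. By the same theorem, each such polynomial is approximated by linear combinations of $\sigma$ applied to affine combinations of the functionals. These belong to $V_{t+1}$. Finally, $\mathcal Q$ approximates any affine readout on the compact range of $v_T$. ∎

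### A.3 Proof of Theorem 3.2

By Lemma A.1 and Machado's theorem, it suffices to show that $a\sim_Ta'$ exactly when $\mathscr A_T$ does not separate $a$ and $a'$. Below, $S$, $\Lambda_t$ and $\Gamma_t$ refer to $a$. Let
$$\Lambda_t^\perp=\{x\in G:e_\eta(x)=1\text{ for all }\eta\in\Lambda_t\}.$$

**Related inputs are not separated.** Assume $a\sim_Ta'$ and fix a network. We show, for $t\le T$, that its hidden states on the two inputs are
$$v_t(x)=\Phi_t(a(x),x),\qquad v_t'(x)=\Phi_t(a'(x),x), \tag{5}$$
with the same continuous $\Phi_t$, invariant under translation of $x$ by $\Lambda_t^\perp$. For $t=0$, take $\Phi_0=\mathcal P$.

Suppose (5) holds for some $t<T$. Fejér summation in $x$ approximates $\Phi_t(u,x)$, uniformly for bounded $u$, by finite sums $\sum_{\eta\in\Lambda_t}F_\eta(u)e_\eta(x)$ with continuous $F_\eta$. On the grid, the expansion is exact. For $\xi\in X$, the coefficient $\widehat v_t(\xi)$ is therefore a limit of sums
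$$\sum_{\eta\in\Lambda_t}\widehat{F_\eta\circ a}(\xi-\eta).$$
Every frequency $\xi-\eta$ lies in $\Gamma_{t+1}$, so $\widehat{v_t}(\xi)=\widehat{v_t'}(\xi)$. If this coefficient is nonzero, some $\xi-\eta$ lies in $S\cap\Gamma_{t+1}$, and hence $\xi\in\Lambda_{t+1}$.

It follows that $\mathcal K_t*v_t=\mathcal K_t*v_t'$ is a continuous, $\Lambda_{t+1}^\perp$-invariant function $g$. We may take
$$\Phi_{t+1}(u,x)=\sigma\big(W_t\Phi_t(u,x)+g(x)+b_t\big).$$
This proves (5). Since $a(0)=a'(0)$, the outputs agree at $0$.

**Inputs that are not separated are related.** Assume that $\mathscr A_T$ does not separate $a$ and $a'$. Then $a(0)=a'(0)$. Working in the complexified algebras, we prove two statements for $t\le T$:

- (i) $\widehat{F\circ a}=\widehat{F\circ a'}$ on $\Gamma_t$, for every $F$.
- (ii) For each $\eta\in\Lambda_t$, some $f_\eta\in\mathscr A_t$ satisfies $f_\eta(\tau_xa)=f_\eta(\tau_xa')=e_\eta(x)$ for all $x$.

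Both are trivial at $t=0$. Suppose they hold at $t<T$. Take $\eta\in\Lambda_t$ and $\xi\in X$, and let $h_F\in\mathscr A_0$ evaluate $F$ at the value of the input at $0$. The functional
$$g=f_\eta\,\Pi_\xi\big(\overline{f_\eta}\,h_F\big)$$
belongs to $\mathscr A_{t+1}$. A change of variables gives
$$g(\tau_xa)=\widehat{F\circ a}(\eta+\xi)\,e_{\eta+\xi}(x),$$
and likewise for $a'$. The equality $g(a)=g(a')$ proves (i) at $t+1$.

If $\eta+\xi\in S$, choose $F$ with a nonzero coefficient and divide $g$ by it. This proves (ii) for the generators of $\Lambda_{t+1}$. Products and conjugates give the whole subgroup. Statement (i) at $t=T$ completes the proof. ∎

### A.4 Proof of Corollary 3.3

In the first case, $\Lambda_1=\mathbb Z^d$. Hence $\Gamma_2=\mathbb Z^d$, and $\sim_2$ is equality.

In the second case, both inputs have $S\subset\mathbb Z(\mathbf e_1+\mathbf e_2)$, which meets $X_+$ only at $0$. Thus $\Gamma_T=X_+$ for all $T\ge1$. The inputs have the same distribution of values and both equal $1$ at the origin. They are therefore related at every depth, and (2) gives the bound. ∎

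## B Proof of the Depth Hierarchy

### B.1 Upper Bound in Theorem 4.1

Suppose that $\Gamma_{D+1}\ne\Gamma_D$ for some input. Then $\Lambda_0\subsetneq\dots\subsetneq\Lambda_D$. Since $|\widehat G|$ has exactly $D$ prime factors, $\Lambda_{D-1}$ has prime index. Choose $\mathbf e_j\notin\Lambda_{D-1}$. Then
$$\Gamma_D\supset\Lambda_{D-1}+\mathbb Z\mathbf e_j=\widehat G,$$
a contradiction. Hence $\sim_T$ equals $\sim_D$ for $T\ge D$, and Theorem 3.2 applies.

### B.2 Lower Bound in Theorem 4.1

By Lemma A.1 and Theorem 3.2, it suffices to construct distinct binary inputs with $a\sim_{D-1}a'$ and $\Gamma_D(a)=\widehat G$.

**Step 1: digits.** Assign the index $i\in\{1,\dots,D\}$ to the coordinate $j_i\equiv i\pmod d$. Consecutive indices have different coordinates. Choose primes $p_i$ such that
$$\prod_{i:\,j_i=j}p_i=N\ \text{ for each }j,\qquad p_2=p_3=:q,\qquad p_{D-1}=p_D=:p.$$
For $d\ge3$, list the prime factors of $N$ in the same order in every coordinate. For $d=2$, do the same and then exchange the first two factors of coordinate $1$. Its last factor is unchanged because $\Omega(N)\ge3$.

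Expand each $Nx_j\in\{0,\dots,N-1\}$ in its mixed radix, least significant digit first. This gives independent uniform digits $u_i\in\{0,\dots,p_i-1\}$. The set $\{u_1=\dots=u_t=0\}$ is a subgroup of $G$, and its cosets are specified by $u_1,\dots,u_t$. Let $L_t\subset\widehat G$ be its annihilator. Then $[L_{t+1}:L_t]=p_{t+1}$. Moreover, Fourier projection onto $L_t+\mathbb Z\mathbf e_j$ is the conditional expectation
$$E_{t,j}=\mathbb E[\,\cdot\mid u_1,\dots,u_t,x_j].$$

Call a function *balanced at $i$* if averaging over $u_{i-1}$ alone gives zero, and so does averaging over $u_i$ alone. We have
$$E_{t,j}f=0\quad\text{if }f\text{ is balanced at some }i\ge t+2, \tag{6}$$
because at least one of these two digits belongs to a coordinate other than $j$.

**Step 2: a function with balanced increments.** The $i$th *increment* of $f$ is
$$\mathbb E[f\mid u_1,\dots,u_i]-\mathbb E[f\mid u_1,\dots,u_{i-1}].$$
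Put $\chi(u)=\mathbf 1_{u=0}-\mathbf 1_{u=1}$ and
$$Y_*=\chi(u_1)\chi(u_2)\mathbf 1_{u_3=0}+\mathbf 1_{u_1=1}\mathbf 1_{u_2=u_3}.$$
This function takes values in $\{-1,0,1\}$. Its three increments are
$$\frac{\mathbf 1_{u_1=1}-1/p_1}{q},\qquad\frac{\chi(u_1)\chi(u_2)}q,\qquad\chi(u_1)\chi(u_2)\Big(\mathbf 1_{u_3=0}-\frac1q\Big)+\mathbf 1_{u_1=1}\Big(\mathbf 1_{u_2=u_3}-\frac1q\Big).$$
All are nonzero. The second is balanced at $2$, and the third at $3$.

For $4\le i\le D-1$, let $U_i$ be the set on which $(u_1,\dots,u_{i-2})$ equals
$$(1,0)\ \text{ if }i=4,\qquad(0,0,1)\ \text{ if }i=5,\qquad(0,1,1,\underbrace{0,\dots,0}_{i-6},1)\ \text{ if }i\ge6.$$
These sets are disjoint, and $Y_*$ vanishes on each. Consequently,
$$Y=Y_*+\sum_{i=4}^{D-1}\mathbf 1_{U_i}\,\chi(u_{i-1})\chi(u_i)$$
also takes values in $\{-1,0,1\}$. The summand indexed by $i$ is its $i$th increment. It is nonzero and balanced at $i$.

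**Step 3: a binary input.** Fixing $u_1,\dots,u_{D-2}$ determines a $p\times p$ block, with rows indexed by $u_{D-1}$ and columns by $u_D$. Go through its rows in order and place $1+Y\in\{0,1,2\}$ ones in each. Start in column $0$, and move cyclically one column to the right after each placement, continuing from row to row. Set all other entries to zero. This defines $a:G\to\{0,1\}$.

The only term of $Y$ that depends on $u_{D-1}$ has zero sum in that digit. The number of ones in a block is therefore a multiple of $p$, and its column sums are equal. Hence the last increment of $a$ is balanced at $D$. Also,
$$\mathbb E[a\mid u_1,\dots,u_{D-1}]=(1+Y)/p.$$
Thus the $i$th increment of $a$ is nonzero for $1\le i\le D-1$, and balanced at $i$ for $2\le i\le D$.

**Step 4: one digit per layer.** We claim that $\Lambda_t(a)=L_t$ for $t\le D-1$. Since $F\circ a$ is affine in $a$ and $\widehat a(0)>0$, the set $S(a)$ is the spectrum of $a$.

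The claim holds at $t=0$. Assume it at some $t\le D-2$, and write $M_t=\mathbb E[a\mid u_1,\dots,u_t]$. By (6),
$$E_{t,j}a=\begin{cases}M_{t+1},&j=j_{t+1},\\ M_t,&j\ne j_{t+1}.\end{cases}$$
Therefore $S(a)\cap\Gamma_{t+1}(a)$ is the spectrum of $M_{t+1}$. It lies in $L_{t+1}$ but not in $L_t$. Hence $L_t\subsetneq\Lambda_{t+1}(a)\subset L_{t+1}$, and primality of the index proves the claim. In particular,
$$\Gamma_D(a)\supset L_{D-1}+\mathbb Z\mathbf e_{j_D}=\widehat G.$$

**Step 5: the second input.** On the block $(u_1,\dots,u_{D-2})=(0,1,1,0,\dots,0)$ we have $Y=0$, so $a$ is the identity matrix there. Exchange two rows of this block to obtain $a'\ne a$. The block does not contain the origin, so $a(0)=a'(0)$.

The difference $a-a'$ is balanced at $D$. By (6), its Fourier coefficients vanish on $L_{D-2}+X_+=\Gamma_{D-1}(a)$. Both inputs are binary, so $a\sim_{D-1}a'$. ∎

### B.3 Proof of Corollary 4.2

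Take $N=2^{D/d}$ and the inputs just constructed. Since $a\sim_{D-1}a'$, their sequences $\Lambda_t$ agree up to $t=D-1$. Hence $\Gamma_D(a')$ is also the whole frequency group.

Choose a smooth bump $\phi$ whose grid translates have disjoint supports, with $\widehat\phi(\xi)\ne0$ for all $\xi\in\mathbb Z^d$. A tensor power of a sufficiently narrow one-dimensional bump works for all but countably many dilation factors, because its Fourier transform in one variable is entire. Set
$$\widetilde a(x)=\sum_{y\in\mathbb T_N^d}a(y)\phi(x-y),$$
and define $\widetilde a'$ likewise. Let $r$ denote reduction modulo $N$, and put $\phi_F=F\circ\phi-F(0)$. Then
$$\widehat{F\circ\widetilde a}(\xi)=F(0)\mathbf 1_{\xi=0}+N^d\,\widehat a(r\xi)\,\widehat{\phi_F}(\xi). \tag{7}$$

Thus $S(\widetilde a)=r^{-1}S(a)$. This set contains every $N\mathbf e_j$, so $\Lambda_1(\widetilde a)=r^{-1}\Lambda_1(a)$. By induction, $\Gamma_t(\widetilde a)=r^{-1}\Gamma_t(a)$ for $t\ge2$. The same holds for $a'$.

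Let $\mathcal X$ consist of all translates of $\widetilde a$ and $\widetilde a'$. Every element has $\Gamma_D=\mathbb Z^d$, so depth $D$ is universal. By (7), $\tau_x\widetilde a\sim_{D-1}\tau_x\widetilde a'$ whenever $\widetilde a(x)=\widetilde a'(x)$. This holds on a nonempty open set. The function $e^{\kappa\Delta}(\widetilde a-\widetilde a')$ is nonzero and real analytic, so it cannot vanish throughout that set. Theorem 3.2 gives $e^{\kappa\Delta}\notin\mathscr A_{D-1}$, and Lemma A.1 gives all the strict inclusions. ∎

## C Proof of the Accuracy–Stability Trade-off

### C.1 Lower Bound

Let $\mathbf C(\Psi)\le R$. Mollifying $\sigma$, $\mathcal P$ and $\mathcal Q$ in their channel variables does not increase their Lipschitz constants. It changes $\Psi$ arbitrarily little in $L^2$, uniformly over inputs. We may therefore assume that these maps are continuously differentiable in those variables.

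The induced maps on $L^2$ are Lipschitz and, by dominated convergence, Gateaux differentiable. The chain rule holds for such maps and gives
$$\Psi'(a)=\mathcal Q'\,\Sigma_{T-1}(W_{T-1}+\mathcal K_{T-1})\cdots\Sigma_0(W_0+\mathcal K_0)\,\mathcal P'.$$
Here $\mathcal K_t$ acts by convolution. The factors $\mathcal P'$, $\mathcal Q'$ and $\Sigma_t$ act by pointwise multiplication, with norms at most $L_{\mathcal P}$, $L_{\mathcal Q}$ and $L_\sigma$. We extend all of them complex-linearly.

**Step 1: the diagonal of the derivative.** Expand $\Psi'(a)=\sum_IJ_I$, where $I\subset\{0,\dots,T-1\}$ records the factors in which convolution is selected. Put
$$R_I=L_{\mathcal P}L_{\mathcal Q}L_\sigma^T\prod_{t\in I}\|\mathcal K_t\|_{2\to2}\prod_{t\notin I}\|W_t\|.$$
Then $\sum_IR_I=\mathbf C(\Psi)$. Terms with $R_I=0$ vanish.

The operator $J_\emptyset$ multiplies by a real scalar function. Hence $c_a=\langle J_\emptyset e_\xi,e_\xi\rangle$ is real and independent of $\xi$, and $|c_a|\le R_\emptyset$.

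For $I\ne\emptyset$, collect the pointwise factors before the first convolution and after the last one. Writing $P_X$ for Fourier projection onto $X$, we obtain
$$J_I=R_I\,A_I^\top P_XO_IP_XB_I,$$
where $\|O_I\|_{2\to2}\le1$, and $A_I,B_I$ are real vector fields bounded by $1$. Therefore
$$|\langle J_Ie_\xi,e_\xi\rangle|\le\frac{R_I}2\Big(\|P_X(A_Ie_\xi)\|_2^2+\|P_X(B_Ie_\xi)\|_2^2\Big).$$
For a real vector field $B$, Parseval's identity gives $\|P_X(Be_\xi)\|_2^2=(|\widehat B|^2*\mathbf 1_X)(\xi)$. Define
$$w_a=\sum_{I\ne\emptyset}\frac{R_I}2\big(|\widehat A_I|^2+|\widehat B_I|^2\big).$$
Then
$$|c_a|+\|w_a\|_{\ell^1}\le R,\qquad|\langle\Psi'(a)e_\xi,e_\xi\rangle-c_a|\le(w_a*\mathbf 1_X)(\xi).$$
Set $c=\mathbb Ec_a$, $w=\mathbb Ew_a$ and $m'(\xi)=\mathbb E\langle\Psi'(a)e_\xi,e_\xi\rangle$. Taking expectations gives
$$|c|+\|w\|_{\ell^1}\le R,\qquad|m'-c|\le w*\mathbf 1_X. \tag{8}$$

**Step 2: Gaussian integration by parts.** Stationarity gives $\mathbb E[a\,\overline{\widehat a(\xi)}]=\lambda_\xi e_\xi$. Integrating by parts in the real Gaussian coordinates of $\widehat a(\xi)$ yields Stein's identity
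$$\mathbb E\Big[\widehat{\Psi(a)}(\xi)\,\overline{\widehat a(\xi)}\Big]=\lambda_\xi m'(\xi).$$
By Cauchy–Schwarz and (8),
$$\mathbb E\big|\widehat{\Psi(a)}(\xi)-m(\xi)\widehat a(\xi)\big|^2\ge\lambda_\xi|m'(\xi)-m(\xi)|^2\ge\lambda_\xi\big(|m(\xi)-c|-(w*\mathbf 1_X)(\xi)\big)_+^2.$$
Summing over $\xi$ proves the lower bound in (4).

### C.2 Upper Bound

Fix an admissible pair $(c,w)$, and write $w=\|w\|_{\ell^1}\mu$ with $\mu$ a probability vector. Let $m'(\xi)$ be the point closest to $m(\xi)$ in the closed disc with centre $c$ and radius $(w*\mathbf 1_X)(\xi)$. Then
$$m'=c+\theta\,(w*\mathbf 1_X),\qquad|\theta|\le1,$$
and the sum in (4) equals $\sum_\xi\lambda_\xi|m(\xi)-m'(\xi)|^2$.

**Step 1: a linear network.** For a finite set $E\subset\widehat G$, use one complex channel, meaning two real channels, for each $\eta\in E$. Define
$$\mathcal P(u,x)=\big(\sqrt{\mu_\eta}\,\overline{e_\eta(x)}\,u\big)_{\eta\in E},\qquad\mathcal Q(z,x)=\operatorname{Re}\sum_{\eta\in E}\sqrt{\mu_\eta}\,e_\eta(x)z_\eta.$$
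Both maps are $1$-Lipschitz in their first argument. Take $W=cI$ and the diagonal kernel with
$$\widehat k_\eta(\zeta)=\|w\|_{\ell^1}\,\theta(\zeta+\eta)\,\mathbf 1_{X\cap E}(\zeta).$$
Its real form has spectrum in $X$, since $X=-X$. Moreover, $\|W\|+\|\mathcal K\|_{2\to2}\le R$.

Before the real part is taken, $\mathcal Q(W+\mathcal K)\mathcal P$ is the multiplier with symbol
$$c\sum_{\eta\in E}\mu_\eta+\theta(\xi)\sum_{\eta\in E}w(\eta)\mathbf 1_{X\cap E}(\xi-\eta).$$
This symbol is bounded by $R$ and converges pointwise to $m'$ as $E$ exhausts $\widehat G$. Taking the real part cannot increase the distance to the real target. By dominated convergence, the limiting mean-square error is at most the sum in (4).

**Step 2: inserting the activation.** Choose a point $u_0$ at which $\sigma$ is differentiable and $|\sigma'(u_0)|$ is arbitrarily close to $L_\sigma$. After $W+\mathcal K$, apply to each real channel the map
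$$z\longmapsto\operatorname{sgn}(\sigma'(u_0))\,\frac{\sigma(u_0+\delta z)-\sigma(u_0)}{\delta L_\sigma}.$$
Absorb its inner affine map into the layer and its outer affine map into $\mathcal Q$. The resulting depth-one network has $\mathbf C(\Psi)\le R$.

The displayed map is bounded by $|z|$ and tends to $|\sigma'(u_0)|z/L_\sigma$ as $\delta\downarrow0$. Dominated convergence shows that these networks approach the linear one in mean square. Finally, approximate the kernel in $L^1$ by kernels of the architecture, and rescale $\mathcal Q$ by a factor tending to $1$ to preserve the constraint. ∎

## D Proofs for the Examples

### D.1 Proof of Corollary 5.1

Here $m(\xi)=e^{2\pi i\xi\cdot h}$. Choose $j$ such that $\gamma=|e^{2\pi ih_j}-1|>0$, and let $B_n=\{-n,\dots,n\}^d$. For $n\ge1$, this box contains at least $|B_n|/3$ disjoint pairs $\{\xi,\xi+\mathbf e_j\}$. Hence, for every $c$,
$$\sum_{B_n}|m-c|\ge\gamma|B_n|/3.$$
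On the other hand, $\sum_{B_n}w*\mathbf 1_X$ is at most $Rd(2n+1)$ for the cross, and at most $R(2K+1)^d$ for the FNO.

Choose the least $n\ge1$ for which the relevant bound is at most $\gamma|B_n|/6$. Then $n\asymp R^{1/(d-1)}$ or $n\asymp KR^{1/d}$, respectively. By Cauchy–Schwarz,
$$\sum_{B_n}\big(|m-c|-w*\mathbf 1_X\big)_+^2\ge\gamma^2|B_n|/36.$$
Since $\lambda_\xi\gtrsim n^{-2s-d}$ on $B_n$, formula (4) gives $\operatorname{Err}(m,R)\gtrsim n^{-s}$.

For the upper bounds, take $c=0$. The box $B_n$ is covered by $(2n+1)^{d-1}$ translates of the cross, or by $\lceil(2n+1)/(2K+1)\rceil^d$ translates of the FNO box. Choose the largest $n\ge0$ for which the number of translates is at most $R$, and give each weight one. The squared error is then at most $\sum_{\xi\notin B_n}\lambda_\xi\lesssim(n+1)^{-2s}$, which has the required order. ∎

### D.2 Proof of Corollary 5.2

Both symbols are positive, decrease with $|\xi|$, and tend to zero. Let $Z=\{\xi\in\mathbb Z^d:\sum_j\xi_j=0\}$. We claim that
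$$\frac1d\sum_{\xi\in Z}m(\xi)\le R^*\le\sum_{\xi:\,\xi_1=0}m(\xi). \tag{9}$$
For the upper bound, take $c=0$ and $w=m\mathbf 1_{\{\xi_1=0\}}$. Then $w*\mathbf 1_{X_+}\ge m$.

For the lower bound, every translate of $X_+$ meets $Z$ in at most $d$ points. Thus $\sum_Zw*\mathbf 1_{X_+}\le dR$. If $\operatorname{Err}(m,R)=0$, take a minimizing sequence in (4) along which $c$ converges, with limit $c_\infty$. Every $\lambda_\xi$ is positive, so passing to the limit on finite subsets of $Z$ gives $\sum_Z|m-c_\infty|\le dR$. Since $Z$ is infinite and $m\to0$, we must have $c_\infty=0$. This proves (9).

The lattice $Z$ has rank $d-1$ and covolume $\sqrt d$. Poisson summation, keeping only the zero term of the dual sum, gives
$$\sum_{\xi\in Z}e^{-4\pi^2\kappa|\xi|^2}\ge d^{-1/2}(4\pi\kappa)^{-(d-1)/2}.$$
Also, $\sum_{n\in\mathbb Z}e^{-4\pi^2\kappa n^2}\le1+(4\pi\kappa)^{-1/2}$. This proves the first assertion. For $m(\xi)=(1+4\pi^2|\xi|^2)^{-1}$, both sums in (9) converge exactly when $d-1<2$. ∎

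### D.3 Proof of Remark 5.1

Transport and diffusion are convolutions with products of probability measures on $\mathbb T$. In both sum-form upper bounds, we may take $w=|m|$ on a subset of $\{\eta_1=0\}$ and $w=0$ elsewhere. In Appendix C.2, use instead the kernels
$$k_\eta(z)=\|w\|_{\ell^1}\frac{m(\eta)}{|m(\eta)|}\,f(z_1),$$
where $f$ is a Fejér mean of the first probability measure. The diagonal kernel then has $L^1$ norm $\|w\|_{\ell^1}$. The limiting symbol equals $m$ on each selected line $\eta+\mathbb Z\mathbf e_1$ and vanishes elsewhere, so the same upper bounds hold.

For the product form, use one channel and the product of the Fejér means of all $d$ measures. This kernel has $L^1$ norm $1$, and its symbol converges boundedly to $m$. Each factor is approximated as in Appendix A.1, and the activation is inserted as in Appendix C.2. ∎
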